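# How many features does delay prediction need? Bounds for a FIFO link shared with arbitrary videos

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning methods for quality of service (QoS) describe a link by a few averaged features and are trained with a few reference videos. We ask how many are needed if they must serve every video. We consider one slotted FIFO link where the cross traffic and the video obey leaky bucket constraints with burst size $n$. A feature is the mean of any function of finitely many slots of the cross traffic, and the regression method is unrestricted.

To predict the mean frame delay within $\varepsilon n$, for small $\varepsilon$ and $n\ge6/\varepsilon$, $\exp(\Omega(\varepsilon^{-1/2}))$ features are necessary, and $T\exp(O(\varepsilon^{-1/2}))$ suffice for sessions of $T\ge 2n$ slots. For stationary ergodic cross traffic the number lies between $\exp(\Omega(\varepsilon^{-1/4}))$ and $\exp(O(\varepsilon^{-1/2}))$. The same bounds hold for the number of training clips, with an extra factor $\log(1/\varepsilon)$ in the upper exponent.

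For stationary ergodic traffic we also obtain two tight results. Predicting the fraction of late frames within $\delta\in[2^{-n},n^{-2}]$ takes $\exp(\Theta(\sqrt{n\log(1/\delta)}))$ features. The joint laws of queue length and traffic volume at $r\le c\sqrt n$ instants determine the mean delay to within $\Theta(n/r^2)$.

*Key words:* QoS, traffic descriptors, statistical learning, FIFO queue, approximate rank

## 1. Introduction

An operator who admits a video would like to know beforehand what delay it will suffer. Belzarena and Aspirot [1] treat this as a regression problem $Y=\Phi(X)+\text{noise}$, where $Y$ is a QoS parameter of the video and $X$ describes the network. They obtain good predictions when $X$ has four components: the mean and variance of the queue length, a percentile, and the fraction of time the queue is empty. They also observe that training with one video works for similar videos and fails for others.

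This leaves two questions, raised in Sections 4.5 and 6 of [1]. The first is how small the description $X$ can be. The second is how many videos must be used in training. For one fixed video both are trivial, since its own delay is a perfect feature. They become substantial when the same measurements must serve whichever video is requested next.

We answer these questions in the worst case for a single link. For the mean delay, the number of averaged features is superpolynomial in the inverse of the tolerance, even with exact measurements and unlimited training. The reason is that a queue can test whether the fluctuations of the video and of the cross traffic ever coincide. This is the set disjointness problem of communication complexity.

On the other hand, the full law of the traffic, discretized at relative resolution $\varepsilon$, has $\exp(\Theta(1/\varepsilon))$ parameters per time window, and most of them are unnecessary. We construct features that reduce the exponent to $O(1/\sqrt\varepsilon)$. Apart from the mean queue length, they depend only on when the queue is empty.

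Section 2 gives the model and the results, and Section 3 the approximation tools. Sections 4 and 5 prove the upper and lower bounds. Section 6 deals with training videos and the frame rate. Section 7 discusses earlier work and Section 8 concludes. The lemmas of Section 3 are proved in Appendix A.

## 2. Problem formulation and main results

Time is slotted. The link is FIFO, has an infinite buffer and transmits one packet per slot. A cross traffic trace is a sequence $x=(x_t)_{t\in\mathbb Z}$ of nonnegative integers. A video is a nonzero sequence $v$ of nonnegative integers supported in $[1,T]$. Writing $x[s,t]=x_s+\dots+x_t$, we impose, for an integer $n$, the leaky bucket constraints [2]

$$x[s,t]\le n+\frac{t-s}2,\qquad v[s,t]\le n+\frac{t-s}4\qquad(s\le t).$$

The number of packets present after the arrivals of slot $t$ is

$$U_t=\max_{s\le t}\big(x[s,t]+v[s,t]-(t-s)\big).\tag{1}$$

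We write $W_t$ for the same quantity without the video. This is the queue length that probes of negligible size measure in [1]. The constraints give $U_t\le2n$, and the maximum in (1) is attained with $t-s\le8n$.

A slot with $v_t>0$ is a *frame*, and $U_t$ is its delay. Let $Y(x,v)$ be the mean of $U_t$ over the frames. Let $Y_\ell(x,v)$ be the fraction of frames that are late for the deadline $\ell$, that is, with $U_t\ge\ell$.

A *regime* is a probability law $P$ on traces, and $Y(P,v)$ and $Y_\ell(P,v)$ denote expectations. A *feature* is a real function $\varphi$ of finitely many coordinates of $x$. Features $\varphi_1,\dots,\varphi_N$ describe the regime by

$$X(P)=(E_P\varphi_1,\dots,E_P\varphi_N).$$

They *predict $Y$ with error $\eta$* on a class of regimes if for every video $v$ there is a function $\Phi_v$ with

$$|Y(P,v)-\Phi_v(X(P))|\le\eta$$

for all $P$ in the class. Prediction of $Y_\ell$ is defined in the same way, with one set of features for all $v$ and $\ell$.

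**Remark 1.** In a stationary ergodic regime, $E_P\varphi$ is the time average of $\varphi$ along almost every trace. Moments, histogram bins and autocovariances are obtained from features. So is the mean of any statistic of a finite probe burst. Percentiles of $W_t$ are functions of its histogram. Since $\Phi_v$ is arbitrary, lower bounds apply to Nadaraya-Watson, support vector regression and every other method with input $X(P)$.

Throughout, $T\ge2n$, and $c,C$ are positive absolute constants that may change from line to line. Let $N(\varepsilon)$ be the least number of features that predict $Y$ with error $\varepsilon n$ on all regimes. Let $N^{\rm st}(\varepsilon)$ be the same number for stationary ergodic regimes.

**Theorem 1.** *For $\varepsilon\le c$ and $n\ge6/\varepsilon$,*

$$e^{c\varepsilon^{-1/2}}\le N(\varepsilon)\le Te^{C\varepsilon^{-1/2}},\qquad e^{c\varepsilon^{-1/4}}\le N^{\rm st}(\varepsilon)\le e^{C\varepsilon^{-1/2}}.$$

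*The upper bounds are attained with affine $\Phi_v$. With fewer features than a lower bound, prediction fails for at least 99% of a fixed family of videos. All videos in that family have the same frame times and the same histogram of frame sizes.*

Thus $\log N(\varepsilon)=\Theta(\varepsilon^{-1/2})$ whenever $\log T=O(\varepsilon^{-1/2})$. The next two results are tight in the stationary case.

**Theorem 2.** *Let $n\ge C$ and $2^{-n}\le\delta\le n^{-2}$. The least number of features that predict $Y_\ell$ with error $\delta$ on stationary ergodic regimes is*

$$\exp\Big(\Theta\big(\sqrt{n\log(1/\delta)}\big)\Big).$$

The *$r$-point laws* of a regime are the laws of $(W_{t_i},\,x[t_1+1,t_i])_{i\le r}$, for all $t_1<\dots<t_r$. Let $\Delta_r$ be the supremum of $|Y(P,v)-Y(P',v)|$ over all videos and all pairs of stationary ergodic regimes with the same $r$-point laws.

**Theorem 3.** *For $1\le r\le c\sqrt n$ we have $cn/r^2\le\Delta_r\le Cn/r^2$. The lower bound is attained with a video of equal, equally spaced frames.*

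**Remark 2.** The four statistics of [1] depend only on the 1-point law. The autocovariance of the traffic, the distribution of its volume at each time scale and its effective bandwidths depend only on the 4-point laws. By Theorem 3, all of these together leave a worst-case error that is a fixed fraction of $n$.

## 3. Approximation tools

### 3.1. Polynomials that detect a coincidence

Let $d_\eta(m)$ be the least degree of a real polynomial that is within $\eta$ of the function OR on $m$ bits. We use one published bound [3, 4], also stated in [5]: there is $c_1>0$ such that

$$d_\eta(m)\ge c_1\sqrt{m\log_2(1/\eta)}\qquad(2^{-m}\le\eta\le1/3).\tag{2}$$

The matching construction is a polynomial form of an algorithm in [4]. We need control of its coefficients.

**Lemma 1.** *For integers $L,\lambda\ge1$ there is a polynomial $Q_{L,\lambda}$ of degree $D\le7\sqrt{L\lambda}$ with $Q_{L,\lambda}(0)=1$ and $|Q_{L,\lambda}(w)|\le2^{-\lambda}$ for $w=1,\dots,L$. The absolute values of the coefficients of $z\mapsto Q_{L,\lambda}(Lz)$ sum to at most $7^D$.*

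### 3.2. Sums of products

For a function $F$ on a product $\mathcal A\times\mathcal B$ of finite sets, let $\|F\|$ be the infimum of $\sum_j|c_j|$ over the representations

$$F(\alpha,\beta)=\sum_jc_j\,g_j(\alpha)g'_j(\beta),\qquad|g_j|,|g'_j|\le1.$$

This norm is submultiplicative under pointwise products. An equality test $1\{a(\alpha)=a'(\beta)\}$ has norm at most 1, since it equals $E[\sigma(a(\alpha))\sigma(a'(\beta))]$ for independent uniform signs $\sigma(\cdot)$. Consequently, if $w$ is a sum of $L$ equality tests, then

$$\|Q_{L,\lambda}(w)\|\le7^D.\tag{3}$$

The following sampling argument is standard; see [6].

**Lemma 2.** *$F$ is uniformly within $\eta$ of a sum of at most $1+C(\|F\|/\eta)^2\log(2|\mathcal A||\mathcal B|)$ products $g(\alpha)g'(\beta)$.*

The last tool is Sherstov's pattern matrix argument [7], in a form that produces two probability laws. For $\xi\in\{\pm1\}^{m\times2}$ and $y=(a_i,s_i)_{i\le m}\in(\{1,2\}\times\{\pm1\})^m$, put

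$$O_y(\xi)=1\{\xi_{i,a_i}=s_i\text{ for some }i\}.$$

**Lemma 3.** *Let $0<\eta\le1/3$ and $d=d_\eta(m)$. Fix $N$ real functions of $\xi$, with $N+1\le10^{-4}\eta^22^d$. For at least 99% of the values of $y$ there are laws $\mu_+,\mu_-$ of $\xi$ under which these functions have the same means and*

$$E_{\mu_+}O_y-E_{\mu_-}O_y\ge\eta.$$

## 4. Features built from the empty-queue times

### 4.1. The delay added by the video

Let $I_t(h)$ be the number of slots $s\in[t-h,t-1]$ with $W_s=0$, and let $Z_t=U_t-W_t$. The recursions $U_t=(U_{t-1}-1)^++x_t+v_t$ and $W_t=(W_{t-1}-1)^++x_t$ give

$$Z_t=(Z_{t-1}-1\{W_{t-1}=0\})^++v_t.$$

Iterating, we obtain the usual formula for a queue served by leftover capacity:

$$Z_t=\max_{h\ge0}\big(v[t-h,t]-I_t(h)\big).\tag{4}$$

This holds for every finitely supported $v$. Summing the recursion for $W$ gives

$$I_t(h)=h+W_t-W_{t-h}-x[t-h+1,t].\tag{5}$$

By (1) and the constraint on $x$, $W_{t-h}+x[t-h+1,t]\le n+h/2$. Hence, for a video,

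$$W_t+v[t-h,t]-I_t(h)\le2n-h/4,\tag{6}$$

which is nonpositive for $h\ge8n$.

The expression maximized in (4) decreases by at most one when $h$ increases by one. It therefore reaches a positive level if and only if it *equals* that level at some lag. This lets us use equality tests, whose norm is at most 1, instead of comparisons.

### 4.2. A product over time scales

Fix $t$ and an integer $1\le b\le n$. We describe the cross traffic and the video by

$$\alpha=\big(\lceil I_t(ib)/b\rceil\big)_{0\le i\le9n/b},\qquad\beta=\big(\lfloor v[t-ib,t]/b\rfloor\big)_{0\le i\le9n/b}.$$

These are nondecreasing integer sequences with length and entries $O(n/b)$. Each therefore takes $2^{O(n/b)}$ values.

**Proposition 1.** *There is a function $F(\alpha,\beta)$, independent of $t$, with $|Z_t-F|\le5b$ and $\|F\|\le2n(1+7^D)$, where $D\le C\sqrt{n/b}$. For fixed $\beta$, it is a linear combination of functions of at most $D$ coordinates of $\alpha$.*

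*Proof.* For each $j\ge0$ with $b_j=2^jb\le n$, put $L_j=\lceil8n/b_j\rceil$ and

$$S_j(i)=\Big\lfloor\frac{v[t-ib_j,t]}{b_j}\Big\rfloor-\Big\lceil\frac{I_t(ib_j)}{b_j}\Big\rceil,\qquad0\le i\le L_j.$$

The first term is a function of one coordinate of $\beta$, and the second of one coordinate of $\alpha$. We have $S_j(i+1)\ge S_j(i)-1$, and $S_j(L_j)\le0$ by (6). Rounding up a maximizing lag in (4) to a multiple of $b_j$ shows that

$$Z_t-3b_j\le b_j\max_iS_j(i)\le Z_t.$$

For $1\le\ell\le2n$ let

$$w_{j,\ell}=\#\{0\le i<L_j:S_j(i)=\lceil\ell/b_j\rceil\}.$$

This is a sum of $L_j$ equality tests. It is zero if $Z_t<\ell$, and it is positive if $Z_t\ge\ell+3b_j$. Define

$$G_\ell=\prod_jQ_{L_j,2}(w_{j,\ell}),\qquad F=\sum_{\ell=1}^{2n}(1-G_\ell).$$

For $\ell>Z_t$ we have $G_\ell=1$ exactly, so $Z_t-F=\sum_{\ell\le Z_t}G_\ell$.

Always $|G_\ell|\le1$, and at most $3b$ of these levels satisfy $Z_t-\ell<3b$. If $3b_j\le Z_t-\ell<6b_j$, then $b_j\le n$, and the factors with indices $0,\dots,j$ are at most $1/4$ in absolute value. There are at most $3b_j$ such levels. Therefore

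$$|Z_t-F|\le3b+\sum_{j\ge0}3\cdot2^jb\cdot4^{-j-1}\le5b.$$

Each $G_\ell$ has degree $D\le\sum_j7\sqrt{2L_j}\le C\sqrt{n/b}$ in the equality tests. This gives the last assertion, and (3) gives the bound on the norm. ∎

### 4.3. Proofs of the upper bounds

*Theorem 1.* Take $b=\lfloor\varepsilon n/6\rfloor$, so that $n/b\le12/\varepsilon$. Apply Lemma 2 to $F$ with error $b$. Then $Z_t$ is within $6b$ of a sum of $\exp(C\varepsilon^{-1/2})$ products $g_j(\alpha)g'_j(\beta)$.

Use as features $W_t$ and the $g_j(\alpha)$, for each $t\le T$. Averaging over the frames gives an affine predictor with error at most $\varepsilon n$. In a stationary regime the means of these features do not depend on $t$, so one value of $t$ is enough.

*Theorem 2.* Only $1\le\ell\le2n$ matters. Let $w$ be the number of lags $0\le h<8n$ with

$$W_t-I_t(h)=\ell-v[t-h,t].$$

By Section 4.1, $U_t\ge\ell$ if and only if $w\ge1$. With $\lambda=\lceil\log_2(2/\delta)\rceil$, the function $1-Q_{8n,\lambda}(w)$ is within $\delta/2$ of $1\{U_t\ge\ell\}$. By (3) its norm is at most $\exp(C\sqrt{n\lambda})$.

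It depends on $x$ through $(W_t,I_t(\cdot))$, and on $(v,\ell)$ through $(\ell-v[t-h,t])_{h<8n}$. Each of these takes $2^{O(n)}$ values. Lemma 2 with error $\delta/2$ gives $Cn\delta^{-2}\exp(C\sqrt{n\lambda})$ features, and by stationarity one $t$ suffices. Since $\log(1/\delta)\le n$, this is the claimed bound.

*Theorem 3.* For bounded $r$, use $Y\le2n$. Otherwise take $b=\lceil C'n/r^2\rceil\le n$, with $C'$ large enough that $D+1\le r$. By (5) and Proposition 1, the $r$-point laws determine $E_P(W_t+F)$. Hence $\Delta_r\le10b$. ∎

**Remark 3.** Our lower bounds concern averaged features, and this restriction is essential. In a stationary regime, draw $O(\varepsilon^{-3})$ independent samples of $(W_t,\alpha)$ and store them. By Hoeffding's inequality, with probability at least $0.99$ their empirical mean of $W_t+F(\alpha,\beta)$ is within $b$ of its expectation for all $2^{O(1/\varepsilon)}$ values of $\beta$. Stored traces thus give a description of polynomial size, which no list of averages can do.

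## 5. Regimes that the features cannot separate

### 5.1. The construction

Let $m,u\ge1$ be integers with $400mu\le n$, and put $K=100m$. For $i=1,\dots,m$, label the four positions $5i-2,\dots,5i+1$ by the four triples $(i,a,s)$ with $a\in\{1,2\}$ and $s\in\{\pm1\}$.

Given $\xi$, define a $K$-periodic sequence $p$. It has $p_1=-1$, it equals 1 at the positions $(i,a,\xi_{i,a})$, and it is 0 elsewhere in the period. Given $y$, define $(q_j)_{j\ge1}$. It has $q_1=2$, it equals 1 at the positions $(i,a_i,s_i)$, and it is 0 elsewhere.

In slot $6uj$:

- the trace $x^\xi$ sends a batch of $u(3+p_j-p_{j+1})$ packets, for $j\in\mathbb Z$;
- the video $v^y$ sends a frame of $u(3+q_j-q_{j+1})$ packets, for $1\le j\le K$.

The sums telescope. Hence $x^\xi[s,t]\le5u+(t-s)/2$. The video has $u(3K+2)\le n$ packets and ends by slot $2n$. Both constraints therefore hold. Every $v^y$ has one frame of size $5u$, $m$ frames of size $2u$, $m$ of size $4u$, and the rest of size $3u$.

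The values $p_1=-1$ and $q_1=2$ act as a marker. They make the delay insensitive to coincidences unless the two sequences are aligned, which is what we need for stationary regimes.

Advance the trace by $6uk+\theta u$ slots, where $0\le k<K$, $0\le\theta<6$ and $\theta u$ is an integer. We call $(k,\theta)$ the *phase*. Batch $j+k$ then arrives in slot $6uj-\theta u$. For $1\le J\le K$, let

$$O^J=1\{p_i=q_i=1\text{ for some }i\le J\}.$$

Thus $O^J\le O_y$, with equality for $J>5m$.

**Lemma 4.** *The delay of frame $J$ is $u(V_J-p_{J+k+1}-q_{J+1})$, where*

$$V_J=\begin{cases}\max(7+O^J-\theta,\ 5)&\text{if }k=0,\\ \max(8-\theta,\ 4+O^J)&\text{if }k=K-1,\end{cases}$$

*and $V_J$ does not depend on $y$ for the other values of $k$.*

*Proof.* In (1) we may restrict $s$ to arrival slots. Each choice of $s$ gives $u(V-p_{J+k+1}-q_{J+1})$, with $V$ as follows.

- If $s=6ui-\theta u$ with $1\le i\le J$, then $V=6-\theta+p_{i+k}+q_i$.
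- If $s=6ui$ with $1\le i\le J$ and $\theta>0$, then $V=3+p_{i+k+1}+q_i$.
- If $s=6ui-\theta u$ with $i\le0$, then $V=3i+3-\theta+p_{i+k}+q_1\le6-\theta$.

Put $M_k=\max_{1\le i\le J}(p_{i+k}+q_i)$, which lies in $[1,3]$. The third case never gives the maximum, so

$$V_J=\max(M_k+6-\theta,\ M_{k+1}+3).\tag{7}$$

This also holds for $\theta=0$, where the second term is the smaller one.

Suppose $k\not\equiv0\pmod K$. The term $i=1$ in $M_k$ is at least 2 and the others are at most 2, so $M_k=2+p_{k+1}$. In particular $M_1=M_{K-1}=2$. For $k\equiv0$ the term $i=1$ equals 1, so $M_0=1+O^J$. Substituting in (7) proves the lemma. ∎

### 5.2. Stationary ergodic regimes

Given the features, choose $\Gamma\ge10u$ such that each depends on at most $\Gamma$ consecutive slots. A *cycle with label $\xi$* consists of the slots $1,\dots,6uKR$ of $x^\xi$, followed by $\Gamma$ empty slots. For a law $\mu$ of $\xi$, let $P_\mu$ be the regime obtained by concatenating cycles with independent labels of law $\mu$ and choosing the origin uniformly within a cycle.

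This regime is stationary and ergodic. It satisfies the leaky bucket constraint, because each gap compensates the excess $5u$ of one cycle. It has two further properties.

(a) A feature $\varphi$ sees packets of at most one cycle. Hence $E_{P_\mu}\varphi=E_\mu\bar\varphi$ for a function $\bar\varphi(\xi)$ that does not depend on $\mu$.

(b) $Y$ and $Y_\ell$ are bounded and depend only on the slots in $[1-8n,T]$. As $R\to\infty$, their means under $P_\mu$ converge to their means for $x^\xi$ with $\xi\sim\mu$ and a uniform phase. The convergence is uniform in $\mu$, $v$ and $\ell$.

Below we compute with a uniform phase. By (b), we can fix $R$ in advance so that at least half of the separation obtained survives in $P_\mu$. We then apply Lemma 3 to the functions $\bar\varphi$.

### 5.3. Proofs of the lower bounds

*Theorem 1.* Let $\bar O=K^{-1}\sum_{J\le K}O^J$, so that $0.95\,O_y\le\bar O\le O_y$. For the laws of Lemma 3 with $\eta=1/3$,

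$$E_{\mu_+}\bar O-E_{\mu_-}\bar O\ge\tfrac13-\tfrac1{20}>\tfrac14.\tag{8}$$

First consider general regimes, and use the phase $(0,0)$. Lemma 4 gives

$$Y(x^\xi,v^y)=u\big(A(\xi)+B(y)+\bar O\big)$$

for some functions $A$ and $B$. Apply Lemma 3 to $A$ and the $N$ functions $\varphi_i(x^\xi)$. By (2), this is possible if $N+2\le10^{-5}2^{c_1\sqrt m}$. For 99% of the videos $v^y$ we obtain two regimes with the same $X(P)$ whose mean delays differ by more than $u/4$. Take $u=\lceil8\varepsilon n\rceil$ and $m=\lfloor n/(400u)\rfloor\ge c/\varepsilon$. The difference exceeds $2\varepsilon n$, so no $\Phi_{v^y}$ is within $\varepsilon n$ for both regimes.

Now use a uniform phase. In Lemma 4, $V_J$ is an affine function of the bit $O^J$. Its slope is nonnegative and depends only on the phase, and it equals 1 when $k=0$ and $\theta\le2$. The mean delay is therefore

$$u\Big(A'(\xi)+B(y)+\frac\kappa K\,\bar O\Big),\qquad\text{with a constant }\kappa\ge\tfrac13.$$

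Apply Lemma 3 to $A'$ and the $\bar\varphi_i$. Under the same condition on $N$, (8) and Section 5.2 give stationary ergodic regimes with the same $X(P)$ whose mean delays differ by at least $u/(24K)$. With $u=\lfloor n/(400m)\rfloor$, this is at least

$$\frac{n}{2\cdot10^6\,m^2}.\tag{9}$$

Taking $m=\lfloor10^{-4}\varepsilon^{-1/2}\rfloor$ completes the proof. ∎

*Theorem 2.* Take $u=1$, $m=\lfloor n/400\rfloor$ and $\ell=8$. For $10m<J\le20m$ we have $O^J=O_y$ and $q_{J+1}=p_J=p_{J+1}=0$. By Lemma 4, whether frame $J$ is late depends on $y$ only in the phase $(0,0)$. In that phase it is late exactly when $O_y=1$. With a uniform phase, the expected fraction of these frames that are late is thus

$$A''(\xi)+\frac{O_y(\xi)}{6K}.$$

Let $v'$ and $v''$ consist of the first $20m$ and the first $10m$ frames of $v^y$. Later frames do not affect earlier ones, so this fraction is $2Y_8(\cdot,v')-Y_8(\cdot,v'')$. If the features predict with error $\delta$, this combination differs by at most $6\delta$ between regimes with the same $X(P)$.

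Put $c_2=\min(1,c_1^2/16)$ and $\eta=\max(20\sqrt\delta,\,2^{-c_2m})$. For large $n$ we have $\eta\le1/3$ and $\log(1/\eta)\ge c\log(1/\delta)$. By (2), $d=d_\eta(m)\ge4\log_2(1/\eta)$, so $\eta^22^d\ge2^{d/2}$.

If $N+2\le10^{-4}2^{d/2}$, Lemma 3 applied to $A''$ and the $\bar\varphi_i$ gives a separation of at least

$$\frac\eta{12K}\ge\frac{20\sqrt\delta}{3n}>6\delta,$$

where we used $\delta\le n^{-2}$. This is a contradiction. Since $d\ge c\sqrt{n\log(1/\delta)}$, the bound follows. ∎

*Theorem 3.* We remove the marker. Take $q\equiv0$, and let $p$ be $m$-periodic with $(p_1,\dots,p_m)=z\in\{0,1\}^m$. Formula (7) still holds. Indeed, now $M_k\in[0,1]$, and the third case in its proof gives at most $4-\theta$.

We have $0\le M_k\le\mathrm{OR}(z)$, with $M_k=\mathrm{OR}(z)$ for $J\ge m$. With a uniform phase the mean delay is therefore

$$u\Big(\text{const}-\frac1m\sum_iz_i+f(z)\Big),\qquad0.99\,\mathrm{OR}\le f\le\mathrm{OR}.$$

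By (2), choose $m=O(r^2)$ with $d_{1/3}(m)>3r$. Let $u=\lfloor n/(400m)\rfloor$, which is at least $cn/r^2$ when $r\le c\sqrt n$. Let $\psi$ be the function in Appendix A.3 for $\eta=1/3$. The laws $\mu_\pm$ with densities $2\psi^\pm$ agree on every set of at most $3r$ bits, and their means of OR differ by at least $2/3$. For large $R$, the mean delays under $P_{\mu_+}$ and $P_{\mu_-}$ differ by at least $u/2$.

It remains to compare the $r$-point laws. Condition on the origin. Each batch leaves before the next arrives. If batch $j$ is the latest one at time $t$, then $W_t$ depends only on $p_j$ and $p_{j+1}$, and the volume since the start of that cycle is $u(3j+p_1-p_{j+1})$. A complete cycle has a fixed volume. So the variables observed at $r$ instants depend on at most $3r$ bits of the labels. The labels are independent, so these variables have the same law in both regimes. ∎

## 6. Training with different video sequences

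Suppose that the operator measures the mean delays of a fixed set of reference videos and infers from them the delay of any other video. We allow as a reference any *clip*, meaning any nonzero finitely supported sequence of frames. A clip need not satisfy the leaky bucket constraint or lie in $[1,T]$.

**Corollary 1.** *Under the assumptions of Theorem 1, its lower bounds hold for the number of clips whose mean delays predict $Y$ with error $\varepsilon n$. Conversely, $T\exp(C\varepsilon^{-1/2}\log(1/\varepsilon))$ clips suffice, with an affine predictor. Each has $O(\varepsilon^{-1/2})$ frames and at most $10n$ packets. The factor $T$ is not needed for stationary regimes.*

*Proof.* By (4), the mean delay of a clip is a feature. This gives the lower bounds.

For the converse take $b=\lfloor\varepsilon n/6\rfloor$ in Proposition 1. For fixed $v$, the function $F$ is an affine combination of indicators

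$$1\{I_t(h_i)\ge\gamma_i\text{ for }i=1,\dots,e\},\qquad e\le D,$$

where the $h_i\le9n$ and the $\gamma_i-1$ are multiples of $b$. Since $I_t$ is nondecreasing and $0\le I_t(h)\le h$, we may assume $0<h_1<\dots<h_e$ and $1\le\gamma_1<\dots<\gamma_e\le9n$. There are at most $(C/\varepsilon)^{2D}$ such indicators.

For $a\in\{1,2\}$, consider the clip $v^{(a)}$ supported in $\{t,t-h_1,\dots,t-h_e\}$ with $v^{(a)}_t=a$ and $v^{(a)}[t-h_i,t]=\gamma_i+1$. By (4), its last frame has delay

$$W_t+\max(a,M),\qquad M=\max_i\big(\gamma_i+1-I_t(h_i)\big).$$

The difference between these delays for $a=2$ and $a=1$ is $1\{M\le1\}$, which is the required indicator. The delay of a last frame is a linear combination of the mean delays of the clip with and without that frame. Finally, $W_t+1$ is the delay of a clip with one packet. ∎

The influence of the encoding parameters is left as a research topic in [1]. For the frame rate we can determine it in the worst case, up to logarithms in the exponent, when the tolerance is polynomially small.

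**Proposition 2.** *Consider only videos whose frames are at least $n/\nu$ slots apart. Let $\nu\ge C$ be an integer, $\varepsilon\le c/\nu^2$ and $n\ge6/\varepsilon$. Then*

$$c\sqrt\nu\le\log N^{\rm st}(\varepsilon)\le C\sqrt\nu\,\log^{3/2}(1/\varepsilon).$$

*Proof.* For the lower bound take $m=\lfloor\nu/200\rfloor$ in the argument leading to (9). The frames are then $6u\ge n/\nu$ slots apart.

For the upper bound let $t$ be a frame. The maximum in (4) may be restricted to the lags $h\le8n$ at which there is a frame, and there are at most $L=8\nu+1$ of them. With $b=\lfloor\varepsilon n/6\rfloor$, replace $I_t(h)$ by

$$\tilde I(h)=b\big\lceil I_t(b\lceil h/b\rceil)/b\big\rceil.$$

This changes the maximum by at most $2b$. Let $w_\ell$ count the frame lags with $v[t-h,t]-\tilde I(h)\ge\ell$, and put $\lambda=\lceil\log_2(8/\varepsilon)\rceil$. Then $\sum_{\ell=1}^{2n}(1-Q_{L,\lambda}(w_\ell))$ is within $2b+\varepsilon n/4$ of $Z_t$.

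For fixed $v$, this sum is a linear combination of functions of at most $D'=\lceil7\sqrt{L\lambda}\rceil$ coordinates of $\alpha$. All such functions are spanned by $(C/\varepsilon)^{2D'}$ indicators. We use these and $W_t$ as features. ∎

## 7. Related work

The framework comes from Belzarena and Aspirot [1]. Their evidence for small feature sets is experimental, and their consistency theorem assumes a given regression model. Our results do not contradict their experiments, which involve particular videos and networks. They show that no feature set of polynomial size carries a guarantee for all videos.

Hajek and He [8] showed that inputs with the same mean and autocorrelation can produce very different queues. Andersen and Nielsen [9] studied the same phenomenon for Markovian arrival processes. These works examine specific low-order descriptors. Theorem 3 gives the order of the remaining error for joint laws of every order up to $c\sqrt n$, and Theorems 1 and 2 allow arbitrary averaged descriptors. We know of no earlier superpolynomial lower bound on their number.

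Machiraju et al. [10] ask which properties of the cross traffic can be identified from probes. Lübben, Fidler and Liebeherr [11] estimate stochastic service curves, which yield bounds on the delay. Our obstruction does not come from the probes, since the features may inspect the cross traffic directly.

The square roots in our bounds originate in approximate inclusion-exclusion [12, 13] and in the approximate degree of OR [3, 4]. The approximate rank of set disjointness on $m$ elements is $\exp(\Theta(\sqrt m))$, by the work of Razborov [14] and of Aaronson and Ambainis [15]; see also [6, 7]. Klivans and Sherstov [16] used approximate rank to show that linear learning methods need many features. Lemmas 1 to 3 are versions of known tools, and we claim no novelty for them.

What we add is the following:

- the realization of disjointness by constrained traffic in a queue;
- the marker that makes this realization survive a random phase;
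- the product over time scales, which avoids logarithmic losses for the mean delay;
- the realization of the features by clips.

## 8. Conclusions

On one FIFO link with leaky bucket traffic, averaged features that predict the mean delay of every video must be superpolynomially many in $1/\varepsilon$. We determined the order of the exponent for general regimes with $\log T=O(\varepsilon^{-1/2})$, and for small late-frame tolerances in stationary regimes. The mean queue length and statistics of the empty-queue times achieve the bound for the mean delay.

The results are worst-case and asymptotic. We have not optimized the constants, and the upper bounds assume exact feature means.

Two gaps remain. For the mean delay in stationary regimes, we have only located the power of $1/\varepsilon$ in the exponent between $1/4$ and $1/2$. The sharper lower bound uses regimes synchronized with the start of the video. For training clips in general regimes, the upper and lower exponents differ by a factor $\log(1/\varepsilon)$.

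## A. Proofs of the approximation lemmas

### A.1. Proof of Lemma 1

First let $\lambda\le L$, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. For $1\le i\le\lambda$ put $d_i=\lceil\sqrt{L/i}\,\rceil$ and

$$H_i(w)=\mathcal T_{d_i}\Big(1-\big(1-\cos\tfrac\pi{2d_i}\big)\frac wi\Big).$$

Then $H_i(0)=1$ and $H_i(i)=0$. For $0\le w\le L$ the argument lies in $[1-\pi^2/8,\,1]$, so $|H_i(w)|\le1$.

Put $d_0=\lceil2\sqrt{L\lambda}\,\rceil$ and

$$H_0(w)=\frac{\mathcal T_{d_0}(1+(\lambda-w)/L)}{\mathcal T_{d_0}(1+\lambda/L)}.$$

For $0\le a\le1$ we have $\mathcal T_d(1+a)\ge\frac12(1+\sqrt a)^d\ge2^{d\sqrt a-1}$. The denominator is therefore at least $2^\lambda$, and $|H_0|\le2^{-\lambda}$ on $[\lambda,L]$.

The product $Q_{L,\lambda}=H_0H_1\cdots H_\lambda$ has the required values, and its degree is at most $3\sqrt{L\lambda}+4\sqrt{L\lambda}$. After substituting $w=Lz$, every argument above is affine in $z$ with absolute coefficient sum at most 3. The recurrence $\mathcal T_{d+1}(s)=2s\mathcal T_d(s)-\mathcal T_{d-1}(s)$ bounds the absolute coefficient sum of a factor of degree $d$ by $7^d$. These sums are submultiplicative.

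For $\lambda>L$ use $Q_{L,L}$, which vanishes at $1,\dots,L$. ∎

### A.2. Proof of Lemma 2

Assume $F\ne0$ and take a representation with $B=\sum_j|c_j|\le2\|F\|$. Draw $N$ indices independently with probabilities $|c_j|/B$, and average the products $B\,\mathrm{sgn}(c_j)g_jg'_j$. The average has mean $F$. By Hoeffding's inequality, its error at a given point exceeds $\eta$ with probability at most $2\exp(-N\eta^2/(2B^2))$. A union bound over $\mathcal A\times\mathcal B$ finishes the proof. ∎

### A.3. Proof of Lemma 3

Expectations and inner products refer to uniform measures. We write bits as signs, with $+1$ meaning true. No polynomial of degree less than $d$ is within $\eta$ of OR. By linear programming duality there is a function $\psi$ on $\{\pm1\}^m$ with

$$E|\psi|=1,\qquad E[\psi\cdot\mathrm{OR}]\ge\eta,\qquad\hat\psi(S)=0\ \text{ for }|S|<d.$$

In particular $E\psi=0$, and all Fourier coefficients satisfy $|\hat\psi(S)|\le1$. Define

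$$g_y(\xi)=\psi\big((s_i\xi_{i,a_i})_{i\le m}\big)=\sum_{|S|\ge d}\hat\psi(S)\Big(\prod_{i\in S}s_i\Big)\chi_{S,a}(\xi),\qquad\chi_{S,a}(\xi)=\prod_{i\in S}\xi_{i,a_i}.$$

Then $E|g_y|=1$ and $E[g_yO_y]\ge\eta$.

Let $\varphi$ be a function of $\xi$ with unit $L^2$ norm. Averaging over the signs $s$ removes the cross terms, so

$$E_y\langle\varphi,g_y\rangle^2\le\sum_{|S|\ge d}E_a\langle\varphi,\chi_{S,a}\rangle^2\le2^{-d}.$$

For the last inequality, a given character of $\xi$ can equal $\chi_{S,a}$ for at most one $S$, and it does so with probability $2^{-|S|}$. Parseval's identity then gives the bound.

Let $\Pi$ be the orthogonal projection onto the span of the $N$ given functions and the constants. Summing over an orthonormal basis of this span,

$$E_y\|\Pi g_y\|_2^2\le(N+1)2^{-d}\le10^{-4}\eta^2.$$

By Markov's inequality, $\|\Pi g_y\|_2\le\eta/10$ for at least 99% of the values of $y$.

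For such $y$ put $\omega=g_y-\Pi g_y$. It is orthogonal to the given functions and to the constants. Moreover $E|\omega|\le1.1$ and $E[\omega O_y]\ge0.9\eta$. The laws $\mu_\pm$ with densities $2\omega^\pm/E|\omega|$ give the same means to the $N$ functions, and their means of $O_y$ differ by at least $1.8\eta/1.1\ge\eta$. ∎
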